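# The Variance Matrices of a Linearized Stochastic Power System from an Energy Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random variations of generation and load keep the frequencies and the phase angle differences of a power system in constant motion. Wang et al. studied these fluctuations for the linearized swing equations of a connected lossless network, with positive inertias, damping coefficients and line weights, driven by Brownian motion. For a uniform disturbance-damping ratio, they expressed the stationary variance matrix of the phase angle differences through the cycle space of the network. We give a short, self-contained proof of their theorem under the same assumptions. The variance of any linear function of the output is proportional to the energy lost along one noise-free trajectory, and the energy that remains is that of the flows circulating in the cycles. The proof uses no eigenvalues, no reference node, no Lyapunov equation and no inverse of a Laplacian matrix. The same calculation gives their formula for the frequencies and their bounds for non-uniform ratios.

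## 1 Introduction

A power grid with a large share of wind and solar generation is disturbed all the time. Its machines keep synchronism only if the resulting swings of the frequencies and of the phase angle differences stay moderate. It is therefore useful to know how the size of these swings depends on the machines and on the network.

Wang et al. (2021) answered this question for the linearized swing equations with Brownian disturbances, when the ratio of disturbance strength to damping is the same at all nodes. Their main result, Theorem 4.6, gives the variance matrix of the phase angle differences in terms of this ratio, the line weights and the cycle space. Their proof has four steps:

- (a) the zero mode is removed, by diagonalizing the inertia-weighted Laplacian matrix;
- (b) the reduced system matrix is found to be Hurwitz;
- (c) a trial solution is verified in the Lyapunov equation, and uniqueness is invoked;
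- (d) the resulting inverse Laplacian is converted into a cycle-space projection, by a second diagonalization.

Wu et al. (2023) build on the same reduction, and Xi et al. (2022) use a similar conversion for first-order oscillators.

Two shorter routes can be assembled from the literature. In physics, a uniform ratio means that all the heat baths have one temperature, so the Gibbs distribution supplies the trial solution. See Bonetto et al. (2004) for harmonic lattices, Freitas et al. (2019) for circuits and Roth et al. (2019) for a power grid model. With a reference node in place of the diagonalizations, this gives the simplest earlier argument that we know. It shortens the four steps but keeps each of them. In control theory, Poolla et al. (2017, proof of Theorem 4) computed a family of $\mathcal H_2$ norms for a uniform ratio, from which the variances can be recovered by varying the weights in the norm. That route needs the stability of the nonzero modes, a constrained Lyapunov equation and the pseudo-inverse of the Laplacian, and then step (d).

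Here we observe that the energy argument for stability, when it is carried out on the lines of the network, already contains the formula. Steps (a), (c) and (d) can then be dropped. For connected networks with positive inertias, damping coefficients and line weights, we obtain from one energy balance:

- (i) the existence of the limiting variance matrix, with an integral formula for it;
- (ii) for a uniform ratio, the formulas for the phase angle differences and for the frequencies, which are Theorems 4.6 and 4.3 of Wang et al. (2021);
- (iii) for arbitrary ratios, the bounds in their Theorem 5.2.

The results are theirs, and the contribution of this paper is the proof. Its ingredients are classical. Computing a fluctuation from a deterministic loss of energy is the idea of the fluctuation-dissipation theorem (Callen and Welton, 1951; Levin, 1998). Line variables and the conserved quantities attached to cycles are standard for port-Hamiltonian systems on graphs (van der Schaft and Maschke, 2013); for the swing equations see also Merino (2026). Without its cycle term, our identity (5) is the observability Gramian in Poolla et al. (2017, proof of Theorem 3).

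Section 2 fixes the model. Section 3 contains all the analysis, and the formulas and the bounds are read off in Sections 4 and 5. Section 6 interprets the result in terms of flows and works out an example. Section 7 concludes.

## 2 Model and problem formulation

### 2.1 The linearized model

The network is a graph with $n$ nodes and $m$ lossless lines $e_1,\dots,e_m$, each with an arbitrary direction. In the incidence matrix $\widetilde C\in\mathbb R^{n\times m}$, column $k$ has the entry $+1$ at the first node of $e_k$, the entry $-1$ at its last node, and zeros elsewhere. A line $e_k$ with capacity $l_{ij}$ and phase angle difference $\delta_{ij}^*$ at the synchronous state has the weight $R_k=l_{ij}\cos\delta^*_{ij}$. Node $i$ has inertia $m_i$, damping coefficient $d_i$ and disturbance strength $b_i^2$. Put

$$R=\operatorname{diag}(R_k),\quad M=\operatorname{diag}(m_i),\quad D=\operatorname{diag}(d_i),\quad \widetilde B=\operatorname{diag}(b_i).$$

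The standing assumptions of Wang et al. (2021) are in force throughout.

**Assumption 2.1.** *The graph is connected, and all the numbers $m_i$, $d_i$ and $R_k$ are positive.*

The positivity of the weights comes from the security condition $|\delta^*_{ij}|<\pi/2$. With

$$K=\widetilde C R^{1/2},$$

the weighted Laplacian matrix is $KK^\top$. The deviations $\delta,\omega\in\mathbb R^n$ of the phase angles and the frequencies from the synchronous state obey

$$\mathrm d\delta=\omega\,\mathrm dt,\qquad M\,\mathrm d\omega=-(KK^\top\delta+D\omega)\,\mathrm dt+\widetilde B\,\mathrm d\mu. \tag{1}$$

Here $\mu$ is a standard Brownian motion in $\mathbb R^n$. The initial state is a centred Gaussian vector independent of $\mu$.

### 2.2 The cycle space

The cycle space is $\ker\widetilde C$. By connectedness, $\widetilde C^\top v=0$ holds exactly for the constant vectors $v$. Thus $\widetilde C$ and $K$ have rank $n-1$. Let $X_1,\dots,X_{m-n+1}$ be any orthonormal basis of $\ker K=R^{-1/2}\ker\widetilde C$. Then

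$$\Pi=\sum_{i=1}^{m-n+1}X_iX_i^\top$$

is the orthogonal projection onto $\ker K$. For a tree, $\Pi=0$.

### 2.3 Problem formulation

The output $y=(y_\delta,y_\omega)\in\mathbb R^{m+n}$ consists of the phase angle differences $y_\delta=\widetilde C^\top\delta$ and the frequencies $y_\omega=\omega$. It is a centred Gaussian process. As in Wang et al. (2021), its variance matrix in the invariant probability distribution is the limit

$$Q=\lim_{t\to\infty}\mathbb E\big[y(t)y(t)^\top\big]=\begin{bmatrix}Q_\delta&Q_{\delta\omega}^\top\\ Q_{\delta\omega}&Q_\omega\end{bmatrix}. \tag{2}$$

**Problem 2.2.** *Show that the limit (2) exists, and determine it when $b_i^2/d_i$ does not depend on $i$.*

## 3 Derivation of the variance matrix from a noise-free system

We attach a variable $p_k$ to each line and a variable $q_i$ to each node, and let them evolve by

$$\dot p=-K^\top q,\qquad M\dot q=Kp-Dq,\qquad p(0)=p_0,\quad q(0)=q_0. \tag{3}$$

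These are the swing equations without noise, written with $p$ in place of $-K^\top\delta$. However, $p_0$ may be any vector in $\mathbb R^m$ and need not come from phase angles.

**Lemma 3.1.** *Every solution of (3) satisfies*

$$q(t)\to0,\qquad p(t)\to\Pi p_0\qquad\text{as }t\to\infty, \tag{4}$$

*and*

$$2\int_0^\infty q^\top Dq\,\mathrm dt=p_0^\top(I_m-\Pi)p_0+q_0^\top Mq_0. \tag{5}$$

*Proof:* The energy $H=p^\top p+q^\top Mq$ is non-negative, and (3) gives

$$\dot H=-2q^\top Dq. \tag{6}$$

Hence $q\in L^2(0,\infty)$. The derivative of a solution is again a solution, so $\dot q$ and $\ddot q$ are in $L^2$ as well. If $f$ and $\dot f$ are in $L^2$, then $|f|^2$ is integrable and has an integrable derivative, so it tends to zero. Therefore $q\to0$, $\dot q\to0$, and

$$Kp=M\dot q+Dq\to0.$$

Since $K$ is injective on $(\ker K)^\perp$, the component $(I_m-\Pi)p$ tends to zero. The component $\Pi p$ is constant, because $\Pi\dot p=-(K\Pi)^\top q=0$. This proves (4). It follows that $H\to p_0^\top\Pi p_0$, and integration of (6) gives (5). $\square$

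The next statement is the variation-of-constants formula for (1), applied to one linear function of the output.

**Theorem 3.2.** *For the system (1), the limit (2) exists and does not depend on the initial distribution. Given $a=(a_\delta,a_\omega)\in\mathbb R^{m+n}$, let $(p,q)$ solve (3) with*

$$p_0=R^{-1/2}a_\delta,\qquad q_0=M^{-1}a_\omega. \tag{7}$$

*Then*

$$a^\top Qa=\int_0^\infty q^\top\widetilde B^2q\,\mathrm dt. \tag{8}$$

*Proof:* Fix $t$. For $0\le s\le t$, put

$$\phi(s)=p(t-s)^\top K^\top\delta(s)+q(t-s)^\top M\omega(s),$$

so that $\phi(t)=a^\top y(t)$ by (7). With $p$, $q$ and their derivatives evaluated at $t-s$, the product rule and (1) give

$$\mathrm d\phi=-(\dot p+K^\top q)^\top K^\top\delta\,\mathrm ds-(M\dot q-Kp+Dq)^\top\omega\,\mathrm ds+q^\top\widetilde B\,\mathrm d\mu.$$

Both brackets vanish by (3). Hence

$$a^\top y(t)=\big(Kp(t)\big)^\top\delta(0)+q(t)^\top M\omega(0)+\int_0^tq(t-s)^\top\widetilde B\,\mathrm d\mu(s). \tag{9}$$

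By (4), the first two terms tend to zero in mean square. The last term is independent of them and has variance $\int_0^tq^\top\widetilde B^2q\,\mathrm ds$, which has a finite limit because $q\in L^2$. Thus $a^\top\mathbb E[y(t)y(t)^\top]a$ converges to the right-hand side of (8) for every $a$. By polarization, the matrix itself converges. $\square$

**Remark 3.3.** The centred Gaussian distribution with variance $Q$ is indeed invariant. Since $KK^\top\delta=\widetilde CRy_\delta$, the output satisfies a linear stochastic differential equation of its own. So $y(t+s)=\Phi_sy(t)+\xi$, where $\xi$ is independent of $y(t)$, and the matrix $\Phi_s$ and the distribution of $\xi$ depend only on $s$. Letting $t\to\infty$ gives the invariance.

It is also the only invariant distribution on the output space $\operatorname{range}(\widetilde C^\top)\times\mathbb R^n$. Formula (9) holds for any initial state independent of $\mu$, and its first two terms tend to zero almost surely. Hence $y(t)$ has the same limit in distribution from every initial state.

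## 4 Explicit formulas for networks with uniform disturbance-damping ratio

The integrals in (5) and (8) are proportional under the following assumption.

**Assumption 4.1.** *There is a number $\eta>0$ with $b_i^2/d_i=\eta$ at every node, that is, $\widetilde B^2=\eta D$.*

**Theorem 4.2** (Wang et al., 2021, Theorems 4.6 and 4.3)**.** *Under Assumptions 2.1 and 4.1, the system (1) satisfies*

$$Q_\delta=\frac\eta2R^{-1/2}\Big(I_m-\sum_{i=1}^{m-n+1}X_iX_i^\top\Big)R^{-1/2},\qquad Q_\omega=\frac\eta2M^{-1},\qquad Q_{\delta\omega}=0. \tag{10}$$

*In particular, $Q_\delta$ does not depend on the inertias, and $y_\delta$ and $y_\omega$ are independent in the invariant probability distribution.*

*Proof:* For every $a$, equations (8), (5) and (7) give

$$a^\top Qa=\eta\int_0^\infty q^\top Dq\,\mathrm dt=\frac\eta2\Big(a_\delta^\top R^{-1/2}(I_m-\Pi)R^{-1/2}a_\delta+a_\omega^\top M^{-1}a_\omega\Big).$$

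A symmetric matrix is determined by its quadratic form, so (10) follows. The independence holds because the distribution is Gaussian and $Q_{\delta\omega}=0$. $\square$

The proof explains each term of the formula for $Q_\delta$. The matrix $I_m$ is the energy placed in the lines at time zero. The matrix $\sum_iX_iX_i^\top$ is the part of this energy that belongs to circulating flows. Such flows deliver no net power to any node, so the damping never acts on them. The inertias affect when the rest of the energy is lost, but not how much is lost.

For comparison with the steps listed in Section 1, note that the Lyapunov equation is itself derived by variation of constants, so the earlier proofs also rest on a form of Theorem 3.2. Lemma 3.1 does the work of step (b). Nothing further is needed.

## 5 Bounds for networks with non-uniform disturbance-damping ratio

Without Assumption 4.1, the two integrals are still comparable. Let $\underline\eta$ and $\overline\eta$ be the smallest and the largest of the ratios $\eta_i=b_i^2/d_i$, and put

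$$\widehat Q=R^{-1/2}(I_m-\Pi)R^{-1/2},\qquad S=\begin{bmatrix}\widehat Q&0\\0&M^{-1}\end{bmatrix}.$$

Inequalities between symmetric matrices refer to their quadratic forms.

**Theorem 5.1** (Wang et al., 2021, Theorem 5.2)**.** *Under Assumption 2.1, the system (1) satisfies $\frac12\underline\eta S\le Q\le\frac12\overline\eta S$. In particular,*

$$\tfrac12\underline\eta\,\widehat Q\le Q_\delta\le\tfrac12\overline\eta\,\widehat Q,\qquad \tfrac12\underline\eta M^{-1}\le Q_\omega\le\tfrac12\overline\eta M^{-1}. \tag{11}$$

*Proof:* By (5) and (7), $\int_0^\infty q^\top Dq\,\mathrm dt=\frac12a^\top Sa$. Now use $\underline\eta D\le\widetilde B^2\le\overline\eta D$ in (8). The choices $a_\omega=0$ and $a_\delta=0$ give (11). $\square$

## 6 The role of the cycles

The proofs above are complete, and this section only illustrates them. Formula (10) can be restated as a minimum over flows.

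**Corollary 6.1.** *Under Assumptions 2.1 and 4.1, every $c\in\mathbb R^m$ satisfies*

$$c^\top Q_\delta c=\frac\eta2\min\Big\{\sum_{k=1}^m\frac{f_k^2}{R_k}\ :\ f\in\mathbb R^m,\ \widetilde Cf=\widetilde Cc\Big\}.$$

*Proof:* By (10), the left-hand side is $\eta/2$ times the squared distance from $R^{-1/2}c$ to $\ker K$. The points of $\ker K$ are the vectors $R^{-1/2}(c-f)$ with $\widetilde Cf=\widetilde Cc$. $\square$

When $c$ is the $k$th coordinate vector, the minimum is Thomson's expression for the effective resistance between the ends of $e_k$, with the weights as conductances (Doyle and Snell, 1984). Raising a weight lowers the objective, and adding a line enlarges the set of flows. As long as the other weights are unchanged, neither operation can increase the variance in an existing line; compare Corollary 6.4(iii) of Wang et al. (2021).

**Example 6.2.** Take a triangle with lines $1\to2$, $2\to3$ and $3\to1$, and with $R=M=I_3$ and $D=4I_3$. For the variance in the first line, (7) prescribes $p_0=(1,0,0)^\top$ and $q_0=0$. The solution of (3) is

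$$p(t)=\frac13\begin{bmatrix}1\\1\\1\end{bmatrix}+\frac{3e^{-t}-e^{-3t}}6\begin{bmatrix}2\\-1\\-1\end{bmatrix},\qquad q(t)=\frac{e^{-t}-e^{-3t}}2\begin{bmatrix}1\\-1\\0\end{bmatrix}.$$

One third of the initial energy stays in the cycle. By (8), the variance is $(b_1^2+b_2^2)/24=(\eta_1+\eta_2)/6$. It lies between the bounds $\underline\eta/3$ and $\overline\eta/3$ of (11). For a uniform ratio it equals $\frac\eta2(1-\frac13)$, in agreement with (10).

## 7 Conclusion

For a uniform disturbance-damping ratio, the cycle-space formula for the linearized system is an energy balance: the variance is $\eta/2$ times the initial energy minus the final energy of a noise-free trajectory. The same balance proves convergence to the invariant distribution and bounds the variances for non-uniform ratios. The argument relies on the cancellation of the coupling terms in (6), which reflects the absence of line losses. Networks with lossy lines are not covered.

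## References

Bonetto, F., Lebowitz, J. L. and Lukkarinen, J. (2004). Fourier's law for a harmonic crystal with self-consistent stochastic reservoirs. *Journal of Statistical Physics* 116. arXiv:math-ph/0307035.

Callen, H. B. and Welton, T. A. (1951). Irreversibility and generalized noise. *Physical Review* 83, 34–40.

Doyle, P. G. and Snell, J. L. (1984). *Random Walks and Electric Networks*. Mathematical Association of America.

Freitas, N., Delvenne, J.-C. and Esposito, M. (2019). Stochastic and quantum thermodynamics of driven RLC networks. arXiv:1906.11233.

Levin, Yu. (1998). Internal thermal noise in the LIGO test masses: a direct approach. *Physical Review D* 57, 659–663.

Merino, S. (2026). From a scalar parabolic oscillator to topological thermostats: selective feedback control of harmonic flow modes. arXiv:2608.07768.

Poolla, B. K., Bolognani, S. and Dörfler, F. (2017). Optimal placement of virtual inertia in power grids. *IEEE Transactions on Automatic Control* 62. Theorem numbers refer to arXiv:1510.01497.

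Roth, J., Barajas-Solano, D. A., Stinis, P., Weare, J. and Anitescu, M. (2019). A kinetic Monte Carlo approach for simulating cascading transmission line failure. arXiv:1912.08081.

van der Schaft, A. J. and Maschke, B. M. (2013). Port-Hamiltonian systems on graphs. *SIAM Journal on Control and Optimization* 51, 906–937.

Wang, Z., Xi, K., Cheng, A., Lin, H. X., Ran, A. C. M., van Schuppen, J. H. and Zhang, C. (2021). Synchronization of power systems under stochastic disturbances. arXiv:2108.04667. Theorem numbers refer to the revised version.

Wu, X., Xi, K., Cheng, A., Lin, H. X., van Schuppen, J. H. and Zhang, C. (2023). Explicit formulas for the variance of the state of a linearized power system driven by Gaussian stochastic disturbances. arXiv:2302.06326.

Xi, K. et al. (2022). Synchronization of coupled phase oscillators with stochastic disturbances and the cycle space of the graph. arXiv:2201.07213.
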